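\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\widetilde\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eop}{\hspace*{\fill}$\Box$}

\begin{document}

\begin{center}
{\Large\bf Minimax rates for the cumulants of regression errors\\[2pt]
and for testing their symmetry and normality}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the model $Y=m(X)+\eps$, let $\eps$ be independent of the $d$-dimensional covariate $X$, and let $m$ and the density of $X$ be unknown $s$-H\"older functions. We study how well the shape of the error law can be learned when $d$ is too large for residuals to replace the errors. For all $s$ and $d$, the minimax rate for the third cumulant is $n^{-1/2}\vee n^{-5s/(d+4s)}$. This is also the separation rate for testing symmetry or normality of the errors, and it is faster than the rate for the error variance when $d>4s$. For $s\le1$ we find the minimax rate for the cumulant of every order $k$. It depends on the parity of $k$: when $d>2ks$, it is $n^{-2ks/(d+2ks)}$ for even $k$ and $n^{-(2k-1)s/(d+2(k-1)s)}$ for odd $k$. For $s>1$ the fourth cumulant has a different exponent, and we obtain its rate within a factor $\log n$.
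\end{abstract}

\section{Introduction}

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair satisfying
\begin{equation}\label{model}
Y=m(X)+\eps,
\end{equation}
where $X\in[0,1]^d$, the unknown function $m$ has smoothness $s$, and the centered error $\eps$ is independent of $X$. Samb (2011) asked how the dimension $d$, and the bandwidth used to estimate $m$, affect the estimation of the law of $\eps$. Among his motivations were tests of fit and tests of symmetry. For $s=2$ he showed that a kernel density estimator based on undersmoothed residuals keeps the univariate rate when $d\le2$. His bounds deteriorate in higher dimension, and they concern one estimator. Here we ask what any procedure can learn about the shape of the error law, whatever the dimension.

Let $\varphi$ be the characteristic function of $\eps$, let $\psi=\log\varphi$, and let $\kappa_j$ be the cumulants of $\eps$. For an integer $k\ge2$, our targets are $\kappa_k$ and the function
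\[
\psi_k(t)=\psi(t)-\sum_{j=1}^{k-1}\kappa_j\frac{(\ii t)^j}{j!},\qquad |t|\le t_0 .
\]
Thus $\psi_2=\psi$. The function $\psi_3$ vanishes for normal errors, and its imaginary part vanishes for symmetric errors.

Most work on the error law gives conditions under which residuals yield the same rate as the true errors. See Akritas and Van Keilegom (2001) and Neumeyer and Van Keilegom (2010) for the distribution function, Efromovich (2005) and Gy\"orfi and Walk (2013) for the density, M\"uller, Schick and Wefelmeyer (2004) for moments, and Neumeyer and Dette (2007) for tests of symmetry.

When $d$ is large compared with $s$, the case that is well understood is the variance $\kappa_2$. Wang, Brown, Cai and Levine (2008) treat fixed designs. For random designs and $d>4s$, Robins, Li, Tchetgen and van der Vaart (2008) attain the rate $n^{-4s/(d+4s)}$ if $s<1$ or if the design density is smooth enough. Matching lower bounds are given by Shen, Gao, Witten and Han (2020) for $d=1$, and by Aronow and Lopatto (2026) for $s\le1$ in a model where the error law may vary with $X$. The latter paper also shows that the rate is slower if $s>1$ and the design density is rough; see also Dobriban, Mukherjee, Robins and Wang (2026).

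For higher orders, Evans and Jones (2008) estimate error moments from near-neighbor differences. The closest result we know is that of Jin, Mackey and Syrgkanis (2025): the $k$th sample cumulant of out-of-sample residuals has error $O_\Prob(n^{-1/2}+\delta^k)$, where $\delta$ is the error of the regression estimator. For $k=2,3$ they show that this is optimal when nothing but $\delta$ is known. Over a H\"older class their bound is $n^{-1/2}+n^{-ks/(d+2s)}$. We know of no minimax rate over such a class, in the regime slower than $n^{-1/2}$, for any $k\ge3$.

We determine the minimax rate for $\kappa_k$ and $\psi_k$ when $k=3$ and $s$ is arbitrary, and when $s\le1$ and $k$ is arbitrary. For $k=4$ and $s>1$ we determine it within a factor $\log n$. The rates depend on the parity of $k$, for the following reason. Two observations with nearly equal covariates act as replicates. Their difference removes $m$, but it reveals only the even cumulants. To remove $m$ from an odd cumulant we bring in a third observation, and close triples are much rarer than close pairs. Our estimator combines a very close pair with a third point at the ordinary spacing $n^{-1/d}$. The main difficulty is to show that nothing does better, and this requires least favorable regression functions that oscillate on many scales.

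Several tools are borrowed. The estimator rests on the identity of Kotlarski (1967), used for replicated measurements by Li and Vuong (1998), and it removes bias by $U$-statistics as in Robins et al.\ (2008). The lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Balancing a representation cost against an integrated defect, and factorizing the likelihood over clusters of design points, are devices used for the variance by Aronow and Lopatto (2026). The main new step is the multiscale construction of Lemma \ref{pattern}.

Section 2 defines the estimators and Section 3 lists the assumptions. The results are stated in Section 4 and tabulated in Section 5. Section 6 records what is left open. The theorems are proved in Section 7 and the lemmas in the appendix.

\section{Construction of the estimators and notations}

The H\"older norm $\|F\|_s$ is the sum of the suprema of the partial derivatives of $F$ of order less than $s$ and of the H\"older constants, with exponent $s+1-\lceil s\rceil$, of those of order $\lceil s\rceil-1$. For a function of $t$, $\|\cdot\|$ is the supremum over $[-t_0,t_0]$. We put
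\[
H=n^{-1/d},\qquad \bar k=2\lfloor k/2\rfloor,\qquad
s_*=\min\Big\{s,\frac{d+2s}{d+2}\Big\},\qquad \lambda_k=2s+(\bar k-2)s_* .
\]
Note that $\lambda_k=\bar ks$ if $s\le1$ or $k\le3$. For kernels $K_0,K_1$ on $\R^d$, write $K_{j,b}=b^{-d}K_j(\cdot/b)$. Boundary effects are avoided by a weight $w$ supported in $\cX_0=[1/3,2/3]^d$. We also put $\cX_1=[1/4,3/4]^d$.

We use an auxiliary sample $(X_i',Y_i')$ of size $n$. It is obtained by halving the data, which changes no rate. From it we compute the pilot estimators and the residuals
\[
\widetilde g(x)=\frac1n\sum_iK_{0,v}(x-X_i'),\qquad
\widetilde m(x)=\frac1{n\widetilde g(x)}\sum_iK_{0,v}(x-X_i')Y_i',\qquad
\teps_i=Y_i-\widetilde m(X_i).
\]

The first step estimates what remains of $m$ in these residuals, with much smaller bandwidths. For distinct $i,j,l$, let
\begin{align*}
D_{ijl}&=\{K_{0,b_0}(X_i-X_l)-K_{0,b_0}(X_j-X_l)\}\,\teps_l/\widetilde g(X_l),\\
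S_{ijl}&=\teps_i+\teps_j-\{K_{0,H}(X_i-X_l)+K_{0,H}(X_j-X_l)\}\,\teps_l/\widetilde g(X_l).
\end{align*}
The second step selects close pairs through the weights
\[
\Omega_{ij}=\frac{w(X_i)w(X_j)}{\widetilde g(X_i)\widetilde g(X_j)}\,K_{1,b_1}(X_i-X_j).
\]
Fix an integer $J$. Let $\widehat A(t)$ be the average, over all distinct indices $i,j,l_0,l_1,\dots,l_J$, of
\begin{equation}\label{term}
\Omega_{ij}\,e^{\ii t(\teps_i-\teps_j)}\sum_{p=0}^J\frac{(-\ii t)^p}{p!}\,D_{ijl_1}\cdots D_{ijl_p},
\end{equation}
and let $\widehat B(t)$ be the average of \eqref{term} multiplied by $S_{ijl_0}$. Both are real, because exchanging $i$ and $j$ conjugates \eqref{term}. Define
\begin{equation}\label{est}
\widehat\psi(t)=\frac12\log\widehat A(t)+\frac\ii2\int_0^t\frac{\widehat B(z)}{\widehat A(z)}\,dz,
\qquad \widehat\kappa_k=\ii^{-k}\widehat\psi^{(k)}(0),
\end{equation}
and let $\widehat\psi_k$ be $\widehat\psi$ minus its Taylor polynomial of degree $k-1$ at $0$. The estimators are set to zero unless $\widetilde g>0$ on $\cX_1$ and $\widehat A>0$ on $[-t_0,t_0]$.

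\section{Assumptions}

The numbers $d$, $s>0$, $k\ge2$, $t_0>0$ and $M$ are fixed.

\medskip\noindent
$\bf(A_1)$ {\it $X$ has a density $g$ on $[0,1]^d$ with $g\ge1/M$ and $\|g\|_s\le M$.}

\smallskip\noindent
$\bf(A_2)$ {\it $\|m\|_s\le M$.}

\smallskip\noindent
$\bf(A_3)$ {\it $\eps$ is centered and independent of $X$, $\E\eps^{2k}\le M$, and $|\varphi|\ge1/M$ on $[-t_0,t_0]$.}

\smallskip\noindent
$\bf(A_4)$ {\it $K_0\in C_c^\infty$ has integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. $K_1$ is a real even Schwartz function whose Fourier transform equals one on the unit ball. The weight $w$ is $C^\infty$, with $\int w^2=1$. Moreover $J\ge d/\min(s,1)$.}

\smallskip\noindent
$\bf(A_5)$ {\it $d\ge2ks$, and for some $\tau=\tau_n\le1$ with $n\tau^d\to\infty$,}
\[
v=H^{1/2},\qquad b_0=H\tau^{2/(d+2)},\qquad b_1=H\tau .
\]

We take $M\ge2$ so large that the law $N(0,1)$ satisfies both inequalities in $(A_3)$ strictly. The choice $s=2$, $k=3$ corresponds to the smoothness and moment conditions of Samb (2011), although no error density is needed here. The condition on $\varphi$ follows from the moment condition if $t_0\le M^{-1/(2k)}$, so it is no restriction for estimating $\kappa_k$. The inequality $d\ge2ks$ is no restriction either: if it fails, we replace $s$ by $d/(2k)$, and $(A_1)$--$(A_2)$ still hold with a larger $M$.

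\section{Main results}

All $O_\Prob$ statements are uniform over the models satisfying $(A_1)$--$(A_3)$.

\subsection{Rate of convergence and choice of the bandwidths}

\begin{thm}\label{upper}
Under $(A_1)$--$(A_5)$,
\[
|\widehat\kappa_k-\kappa_k|+\|\widehat\psi_k-\psi_k\|
=O_\Prob\big(n^{-1/2}\tau^{-d/2}+n^{-ks/d}\tau^{\lambda_k}\big).
\]
The two terms are equal for $\tau=H^{(d-2ks)/(d+2\lambda_k)}$. Hence, for all $d$, $s$ and $k$, both $\kappa_k$ and $\psi_k$ can be estimated at the rate
\[
\rho_{n,k}=n^{-1/2}\vee n^{-(ks+\lambda_k)/(d+2\lambda_k)} .
\]
\end{thm}

The two bandwidths are tied by $nb_0^{d+2}=b_1^2$. For $d>2ks$ the above choice gives $nb_0^d\to0$, so that most first-step windows are empty. This is an extreme form of the undersmoothing recommended by Samb (2011). It is possible because the first step has to estimate only an increment of $m$ between two very close points.

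\subsection{Minimax lower bounds}

Let $\underline\rho_{n,k}=\rho_{n,4}/\log n$ if $k=4$, $s>1$ and $d>8s$. In all other cases let
\[
\underline\rho_{n,k}=n^{-1/2}\vee n^{-(k+\bar k)s/(d+2\bar ks)} .
\]

\begin{thm}\label{lower}
Fix $g$ satisfying $(A_1)$ and $\delta\in(0,1)$. There is $c>0$ with the following property. For all large $n$ there are error laws $F_0=N(0,1)$ and $F_1$ satisfying $(A_3)$, and priors $\Pi_0,\Pi_1$ on the functions satisfying $(A_2)$, such that the laws of the sample under $(F_0,\Pi_0)$ and $(F_1,\Pi_1)$ are within $\delta$ in total variation, while
\[
|\kappa_k^{F_1}-\kappa_k^{F_0}|\ge2c\underline\rho_{n,k},\qquad
\|\psi_k^{F_1}-\psi_k^{F_0}\|\ge2c\underline\rho_{n,k}.
\]
For even $k$, $F_1$ is symmetric. For odd $k$, the second inequality holds for the imaginary parts. In particular, even if $g$ is known, every estimator $T$ satisfies
\[
\sup\Prob\big(|T-\kappa_k|\ge c\underline\rho_{n,k}\big)\ge(1-\delta)/2,
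\]
where the supremum is over $(A_2)$--$(A_3)$, and the same holds for $\psi_k$.
\end{thm}

Together the two theorems show that the rate $n^{-1/2}$ is attainable if and only if $d\le2ks$. For $d>2ks$ they give the following minimax rates for $\kappa_k$ and $\psi_k$.
\begin{enumerate}
\item For $k=3$ and every $s$, the rate is $n^{-5s/(d+4s)}$.
\item For $s\le1$, the rate is $n^{-2ks/(d+2ks)}$ if $k$ is even and $n^{-(2k-1)s/(d+2(k-1)s)}$ if $k$ is odd.
\item For $k=4$ and $s>1$, the rate is $n^{-(4s+\lambda_4)/(d+2\lambda_4)}$ within a factor $\log n$, where $\lambda_4=2s+2(d+2s)/(d+2)$.
\end{enumerate}
For $k=2$ they return the familiar rate $n^{-4s/(d+4s)}$.

\subsection{Tests of symmetry and normality}

Consider a null hypothesis on the error law, and a discrepancy that vanishes under it. We call $r_n$ the separation rate if, for each $\delta\in(0,1)$, there are $c,C>0$ such that the following holds for large $n$. Against the laws with discrepancy at least $Cr_n$, some test has maximal error probabilities whose sum is at most $\delta$. Against those with discrepancy at least $cr_n$, this sum is at least $1-\delta$ for every test.

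\begin{thm}\label{tests}
Assume $(A_1)$--$(A_3)$ with $k=3$. For all $s$ and $d$, the separation rate is
\[
n^{-1/2}\vee n^{-5s/(d+4s)},
\]
both for testing symmetry with the discrepancy $\|\mathrm{Im}\,\psi\|$, and for testing normality, the variance being unknown, with the discrepancy $\|\psi_3\|$. The same holds for either hypothesis with the discrepancy $|\kappa_3|$.
\end{thm}

For $d>4s$ this rate is polynomially faster than the minimax rate for $\psi$ itself. One can therefore detect departures from symmetry or normality that are much smaller than the error of the best estimator of $\psi$.

\section{Numerical illustration}

The table gives the exponent $r$ in the rate $n^{-r}$ for $s=2$. In this case $\rho_{n,2}$, $\rho_{n,3}$ and $\rho_{n,4}$ have exponents $8/(d+8)$, $10/(d+8)$ and $(14d+32)/(d^2+14d+32)$, capped at $1/2$. The rows marked ``residuals'' show the bound of Jin et al.\ (2025).

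\begin{center}
\begin{tabular}{|l|cccccc|}
\hline
$d$&8&12&16&20&30&50\\ \hline
$\kappa_2$, minimax&0.500&0.400&0.333&0.286&0.211&0.138\\ \hline
$\kappa_3$, minimax&0.500&0.500&0.417&0.357&0.263&0.172\\
$\kappa_3$, residuals&0.500&0.375&0.300&0.250&0.176&0.111\\ \hline
$\kappa_4$, minimax&0.500&0.500&0.500&0.438&0.334&0.226\\
$\kappa_4$, residuals&0.500&0.500&0.400&0.333&0.235&0.148\\ \hline
\end{tabular}
\end{center}

\section{Conclusion}

The dimension of the covariate does not affect all features of the error law equally. It is most harmful for the variance, less so for asymmetry, and less again for the fourth cumulant.

Some cases remain open. For $k\ge5$, $s>1$ and $d>2ks$, our upper and lower exponents differ, and we do not claim that either is sharp. For $k=4$ and $s>1$, a factor $\log n$ is undetermined. Finally, the bandwidths depend on $s$, and we have not studied adaptation.

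\section{Proofs section}

The positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the model.

\subsection*{Intermediate lemmas for Theorem \ref{upper}}

The next three lemmas assume $(A_1)$--$(A_5)$. Put $u=m-\widetilde m$ and $q=g/\widetilde g$.

\begin{lem}\label{pilot}
For each $\delta>0$ there is $C$ such that, for large $n$ and with probability at least $1-\delta$, the following bounds hold on $\cX_1$:
\[
\widetilde g\ge1/(2M),\qquad \|u\|_s+\|q\|_s\le C,\qquad \|u\|_\infty+\|q-1\|_\infty\le Cv^s .
\]
\end{lem}

For the upper bound we condition on an auxiliary sample in this event. For large $n$ the estimators involve $u$ only near $\cX_0$. We may therefore multiply $u$ by a fixed smooth cutoff, equal to one near $\cX_0$ and supported inside $\cX_1$, and regard $u$, $uq$ and $wq$ as functions on $\R^d$. Define
\[
r_b=u-K_{0,b}*(uq),\qquad \Delta=r_{b_0}(X_1)-r_{b_0}(X_2),\qquad \Sigma=r_H(X_1)+r_H(X_2).
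\]
Write $\langle F\rangle=\E[\Omega_{12}F]/\E\Omega_{12}$, and put $\gamma=H^s\tau^{s_*}\le H^s$ and $\eta=\tau^{s-s_*}\le1$.

\begin{lem}\label{bias}
We have $\E\Omega_{12}\to1$ and $|\langle\Sigma\rangle|\le CH^s$. For $1\le j\le J$,
\[
|\langle\Delta^j\rangle|\le C\eta^2\gamma^j,\qquad |\langle\Sigma\Delta^j\rangle|\le CH^s\eta^2\gamma^j,
\]
and both quantities vanish for odd $j$.
\end{lem}

\begin{lem}\label{var}
For $|t|\le t_0$, the variances of $\widehat A^{(j)}(t)$, $0\le j\le k$, and of $\widehat B^{(j)}(t)$, $0\le j\le k-1$, are at most $Cn^{-1}\tau^{-d}$.
\end{lem}

\subsection*{Intermediate lemmas for Theorem \ref{lower}}

We shall build a random regression function whose $k$th joint cumulant, seen at the design points, imitates that of independent noise. Its shape is described by a \emph{pattern}. This is a real function
\[
\Phi(x_1,\dots,x_k)=\int e^{\ii(\xi_1\cdot x_1+\dots+\xi_k\cdot x_k)}\,\nu(d\xi),\qquad x_i\in\R^d,
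\]
with $\nu$ a finite complex measure, such that $\Phi$ is invariant under a common translation of its arguments, vanishes if some $|x_i-x_1|>2$, and satisfies $\Phi(x,\dots,x)=1$. Let $\overline\Phi$ be the average of $\Phi$ over the permutations of its arguments. The \emph{cost} and the \emph{defect} of $\Phi$ are defined by
\[
\cN(\Phi)=\int\prod_{i=1}^k(1+|\xi_i|)^s\,|\nu|(d\xi),\qquad
\cD(\Phi)^2=\max_{r,\pi}\int\overline\Phi(z_{\pi(1)},\dots,z_{\pi(k)})^2\,dz_2\cdots dz_r .
\]
The maximum is over $2\le r\le k$ and the surjections $\pi:\{1,\dots,k\}\to\{1,\dots,r\}$. Note that $\cN(\Phi)\ge1$. Fix an integer $R\ge\max(k,d/s)$.

\begin{lem}\label{prior}
There are constants $c,R_0$ with the following property. If $\Phi$ is a pattern, $0<h\le1$ and $0<\rho\le ch^{ks}/\cN(\Phi)$, then there are random functions $m_0,m_1$, satisfying $(A_2)$ and bounded by $h^s$, such that:
\begin{enumerate}
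\item the restrictions of either function to sets at mutual distances larger than $R_0h$ are independent;
\item the joint cumulants of their values agree at all orders up to $R$ except $k$, and
\[
\mathrm{cum}(m_0(x_1),\dots,m_0(x_k))-\mathrm{cum}(m_1(x_1),\dots,m_1(x_k))
=\rho\,\overline\Phi(x_1/h,\dots,x_k/h).
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{tv}
There are constants $c,C$ such that the following holds for large $n$. If $\Phi$ is a pattern and $0<\rho\le cH^{ks}/\cN(\Phi)$, then there are priors $\Pi_0,\Pi_1$ on the functions satisfying $(A_2)$, and a law $F_1$ satisfying $(A_3)$ and symmetric for even $k$, such that:
\begin{enumerate}
\item $F_1$ and $F_0=N(0,1)$ have the same cumulants of order less than $k$, their $k$th cumulants differ by $\rho$, and $\psi^{F_1}(t)-\psi^{F_0}(t)=\rho(\ii t)^k/k!+O(1/n)$ on $[-t_0,t_0]$;
\item the laws of the sample under $(F_0,\Pi_0)$ and $(F_1,\Pi_1)$ are within $C\{\sqrt n\,\rho\,\cD(\Phi)+n^{-1/2}\}$ in total variation.
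\end{enumerate}
\end{lem}

\begin{lem}\label{pattern}
Let $L$ be a large integer.
\begin{enumerate}
\item There is a pattern with $\cN(\Phi)\le C2^{\bar ksL}$ and $\cD(\Phi)\le C2^{-dL/2}$.
\item If $k=4$ and $s>1$, there is a pattern with $\cN(\Phi)\le CL2^{\lambda_4L}$ and $\cD(\Phi)\le CL2^{-dL/2}$.
\end{enumerate}
\end{lem}

\subsection*{Proof of Theorem \ref{upper}}

Let $A=\E\widehat A$, $B=\E\widehat B$ and $E_J(z)=\sum_{p\le J}z^p/p!$. Put $\Delta_1=u(X_1)-u(X_2)$ and $\Delta_0=\Delta_1-\Delta$. Given observations $1$ and $2$, the variables $D_{12l}$ and $S_{12l}$ with different $l$ are independent, with means $\Delta_0$ and $\eps_1+\eps_2+\Sigma$. Also,
\[
\E\big[(\eps_1+\eps_2)e^{\ii t(\eps_1-\eps_2)}\big]=-\ii|\varphi(t)|^2\{\psi'(t)+\psi'(-t)\}.
\]
Define the entire functions
\[
\alpha(t)=\langle e^{\ii t\Delta_1}E_J(-\ii t\Delta_0)\rangle,\qquad
\beta(t)=\langle\Sigma\, e^{\ii t\Delta_1}E_J(-\ii t\Delta_0)\rangle .
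\]
Then $A=\E\Omega_{12}\,|\varphi|^2\alpha$ and $B(t)/A(t)=-\ii\{\psi'(t)+\psi'(-t)\}+\beta(t)/\alpha(t)$. Substituting $A,B$ for $\widehat A,\widehat B$ in \eqref{est} therefore gives
\begin{equation}\label{pop}
\psi(t)+\tfrac12\log\E\Omega_{12}+\mathcal R(t),\qquad
\mathcal R(t)=\frac12\log\alpha(t)+\frac\ii2\int_0^t\frac{\beta(z)}{\alpha(z)}\,dz .
\end{equation}

We first bound $\mathcal R$. As a power series in $(\Delta_1,\Delta_0)$, the difference $e^{\ii t\Delta_1}E_J(-\ii t\Delta_0)-E_J(\ii t\Delta)$ has no term of degree at most $J$. Since $|\Delta_0|+|\Delta_1|\le C|X_1-X_2|^{\min(s,1)}$, it contributes at most $Cb_1^{J\min(s,1)}\le C/n$ to $\alpha$ and $\beta$, uniformly on the complex disc $|t|\le2t_0$. By Lemma \ref{bias}, we have on this disc
\[
\alpha(t)=1+\eta^2P(\gamma t)+O(1/n),\qquad
\beta(t)=H^s\{\mu+\eta^2Q(\gamma t)\}+O(1/n).
\]
Here $|\mu|\le C$, and $P,Q$ are even polynomials of degree at most $J$, with bounded coefficients and no constant term. In particular $\alpha\to1$, so $A\ge1/(2M^2)$ on $[-t_0,t_0]$ for large $n$.

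The functions $F=\eta^{-2}\log(1+\eta^2P)$ and $G=(Q-\mu P)/(1+\eta^2P)$ are even, analytic and bounded by $C$ on a fixed disc around $0$, and
\[
\mathcal R(t)=\tfrac12\eta^2F(\gamma t)+\tfrac\ii2H^s\Big\{\mu t+\eta^2\int_0^tG(\gamma z)\,dz\Big\}+O(1/n).
\]
By Cauchy's estimates, the coefficient of $t^j$ in the main term is at most $\eta^2(C\gamma)^j$ for even $j\ge2$, and at most $H^s\eta^2(C\gamma)^{j-1}$ for odd $j\ge3$. The coefficient of $t^j$ in the $O(1/n)$ term is at most $C(2t_0)^{-j}/n$. Sum over $j\ge k$. Both $|\mathcal R^{(k)}(0)|$ and the norm of $\mathcal R$ minus its Taylor polynomial of degree $k-1$ are then at most
\begin{equation}\label{biasbound}
C\big(\eta^2\gamma^{\bar k}H^{(k-\bar k)s}+1/n\big)=C\big(H^{ks}\tau^{\lambda_k}+1/n\big).
\end{equation}

For the stochastic part, let $e_n=(n\tau^d)^{-1/2}\to0$. Lemma \ref{var} and the inequality $\|f\|\le|f(0)|+\int_{-t_0}^{t_0}|f'|$ give $\|\widehat A-A\|+\|\widehat B-B\|=O_\Prob(e_n)$. The same order holds for the derivatives at $0$ that appear in that lemma. The Taylor coefficients of $\widehat\psi$ up to order $k$ are smooth functions of these derivatives. Their means are bounded, as is $B$, and $A\ge1/(2M^2)$. Hence $\widehat\psi$ and these coefficients are within $O_\Prob(e_n)$ of the function \eqref{pop} and its coefficients. With \eqref{biasbound} and Lemma \ref{pilot}, this proves the bound.

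The stated $\tau$ satisfies $(A_5)$ and makes both terms equal to $\rho_{n,k}$. If $d<2ks$, replacing $s$ by $d/(2k)$ gives the rate $n^{-1/2}$.\eop

\subsection*{Proof of Theorem \ref{lower}}

Suppose first that $d>2ks$. Let $(\lambda,\ell)=(\lambda_4,L)$ if $k=4$ and $s>1$, and $(\lambda,\ell)=(\bar ks,1)$ otherwise. Choose $L$ such that $2^{-L}\asymp H^{(d-2ks)/(d+2\lambda)}$. Then $L\asymp\log n$ and $\sqrt nH^{ks}2^{-(\lambda+d/2)L}\asymp1$. Take the corresponding pattern from Lemma \ref{pattern}, and let
\[
\rho=c'H^{ks}2^{-\lambda L}/\ell\asymp c'\underline\rho_{n,k}.
\]
For small $c'$, Lemma \ref{tv} applies and bounds the total variation by $C(c'+n^{-1/2})\le\delta$. The separations follow from part 1 of that lemma, since $n\rho\to\infty$.

If $d\le2ks$, take $m=0$. Let $\phi$ be the standard normal density. Let $p$ be the polynomial of degree $k$ on $[-1,1]$, extended by zero, whose moments of orders $0,\dots,k-1$ vanish and whose $k$th moment is one. It has the parity of $k$. Give $F_1$ the density $\phi+c'n^{-1/2}p$. The $\chi^2$ divergence per observation is $O(c'^2/n)$, so the total variation is at most $\delta$ for small $c'$. The cumulants of order less than $k$ are unchanged and $\kappa_k$ changes by $c'n^{-1/2}$. The function $\psi$ changes by
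\[
c'n^{-1/2}e^{t^2/2}\int e^{\ii ty}p(y)\,dy+O(1/n).
\]
The integral is $(\ii t)^k/k!+o(t^k)$ near $0$, and is imaginary for odd $k$. This gives the separations.

Finally, any estimator defines a test by choosing the nearer of the two values of the target. The two error probabilities of this test sum to at least $1-\delta$, which gives the last assertion.\eop

\subsection*{Proof of Theorem \ref{tests}}

We have $\mathrm{Im}\,\psi=\mathrm{Im}\,\psi_3$. By Theorem \ref{upper}, each discrepancy is estimated with error $O_\Prob(\rho_{n,3})$, and we reject when the estimate exceeds $C\rho_{n,3}/2$. Conversely, in Theorem \ref{lower} the law $F_0$ belongs to both null hypotheses, and each discrepancy of $F_1$ is at least $2c\rho_{n,3}$.\eop

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Proofs of the intermediate results}

\subsection*{Proof of Lemma \ref{pilot}}

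Let $(\widetilde p,p)$ be $(\widetilde g,g)$ or $(\widetilde m\widetilde g,mg)$. On $\cX_1$, the function $\E\widetilde p=K_{0,v}*p$ has bounded H\"older norm and is within $Cv^s$ of $p$. Let $\zeta=\widetilde p-\E\widetilde p$. For each multi-index $\mu$, the fourth moment formula for sums of independent variables gives $\E|v^{|\mu|}\partial^\mu\zeta(x)|^4\le C_\mu(nv^d)^{-2}$. Apply the Sobolev inequality on each of $O(v^{-d})$ cubes of side $v$ covering $\cX_1$. This gives
\[
\E\sup_{\cX_1}|v^{|\mu|}\partial^\mu\zeta|^4\le Cv^{-d}(nv^d)^{-2}=Cn^{-1/2}\le Cv^{4s},
\]
because $d\ge4s$. Thus $\sup_{\cX_1}|\partial^\mu\zeta|=O_\Prob(v^{s-|\mu|})$ for $|\mu|\le\lceil s\rceil$, and so $\|\zeta\|_s=O_\Prob(1)$. Since $g\ge1/M$, the lemma follows by taking quotients.\eop

\subsection*{Proof of Lemma \ref{bias}}

Write $r_b=(u-K_{0,b}*u)-K_{0,b}*\{u(q-1)\}$. Then
\begin{equation}\label{rb}
\|r_b\|_s\le C,\qquad \|r_H\|_\infty\le C(H^s+v^{2s})\le CH^s .
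\end{equation}
If $s>1$, interpolation gives $\|\nabla u\|_\infty+\|\nabla q\|_\infty\le Cv^{s-1}$, so that $\|\nabla r_{b_0}\|_\infty\le C(b_0^{s-1}+H^{s-1/2})$. Since $\tau\ge H$ and $2(s-1)/(d+2)\le1/2$, we have $H^{s-1/2}\le b_0^{s-1}$. Moreover $b_1b_0^{s-1}=\gamma$. If $s\le1$, then $\gamma=b_1^s$. In both cases,
\begin{equation}\label{incr}
|r_{b_0}(x)-r_{b_0}(y)|\le C\gamma\,(1+|x-y|/b_1).
\end{equation}

With $W=wq$, we have
\[
\E[\Omega_{12}F(X_1,X_2)]=\iint K_{1,b_1}(x-y)W(x)W(y)F(x,y)\,dx\,dy .
\]
This shows that $\E\Omega_{12}\to\int w^2=1$ and $|\langle\Sigma\rangle|\le CH^s$. Exchanging $x$ and $y$ proves the claim for odd $j$.

Let $K$ be a real Schwartz kernel whose Fourier transform equals one near $0$ and vanishes outside the ball of radius $1/(J+2)$. Split each of $W$, $r_{b_0}$ and $r_H$ into a low part, its convolution with $b_1^{-d}K(\cdot/b_1)$, and a high part, the remainder. These functions have bounded H\"older norms and bounded supports. By Taylor's formula, their high parts are $O(b_1^s)=O(\eta\gamma)$ in $L^\infty$ and in $L^2$. Expand the integral for $F=\Delta^j$ or $F=\Sigma\Delta^j$ by choosing the low or the high part in each of the two weights, in each of the $j$ differences, and in $\Sigma$.

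A term with at most one high factor is zero. Indeed, multiplying it out gives a sum of products $F_1(x)F_2(y)$ of $L^2$ functions. In each product, one of $F_1,F_2$ consists of at most $J+2$ low parts, so its spectrum lies in the ball of radius $1/b_1$. By $(A_4)$,
\[
\iint K_{1,b_1}(x-y)F_1(x)F_2(y)\,dx\,dy=\int F_1F_2 .
\]
The term is therefore an integral over $x=y$, where each difference vanishes.

Now take a term with at least two high factors. By \eqref{rb} and \eqref{incr}, a low difference is at most $C\gamma(1+|x-y|/b_1)$, the low part of $\Sigma$ is at most $CH^s$, and a low weight has $L^2$ norm at most $C$. Since $\gamma\le H^s\le1$, each high factor obeys the corresponding bound multiplied by $\eta$. Young's inequality and the decay of $K_1$ complete the proof.\eop

\subsection*{Proof of Lemma \ref{var}}

Write $Z_i=(X_i,Y_i)$. Each statistic is a finite sum of $U$-statistics with kernels of the form
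\[
\Psi=\Omega_{12}\,F(\teps_1,\teps_2)\prod_{l=3}^pT_l,\qquad
T_l=\Gamma_l\,\teps_l/\widetilde g(X_l),\qquad p\le J+3 .
\]
Here $|F|\le C(1+|\teps_1|+|\teps_2|)^k$, and $\Gamma_l$ is one of the two expressions in braces that define $D_{12l}$ and $S_{12l}$. Two index tuples share $r$ observations with frequency $O(n^{-r})$. Bounding their covariance by the Cauchy--Schwarz inequality, we see that the variance of the $U$-statistic is at most
\[
C\sum_{\emptyset\ne I\subset\{1,\dots,p\}}n^{-|I|}V_I,\qquad V_I=\E\big|\E[\Psi\mid Z_i,\ i\in I]\big|^2 .
\]
Let $\varrho=1+|X_1-X_2|/b_1$. Since $b_0^{-d-2}=n/b_1^2$ and $H^{-d}=n$, we have, when $\Omega_{12}\ne0$,
\[
\E[|\Gamma_l|\mid X_1,X_2]\le C,\qquad \E[\Gamma_l^2\mid X_1,X_2]\le Cn\varrho^2 .
\]
Given $Z_1,Z_2$, the $T_l$ are independent. Those with $l\notin I$ are replaced by their bounded conditional means, and the others have conditional second moments at most $Cn\varrho^2$. Also $\E[|F|^2\mid X_1,X_2]\le C$.

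If $\{1,2\}\subset I$, this gives $V_I\le Cn^{|I|-2}\E[\Omega_{12}^2\varrho^{2p}]\le Cn^{|I|-2}b_1^{-d}$.

If $I$ contains exactly one of $1,2$, the conditional mean of $|\Omega_{12}|$ given $(Z_i)_{i\in I}$ is bounded. The Cauchy--Schwarz inequality with weight $|\Omega_{12}|$ gives $V_I\le Cn^{|I|-1}\E[|\Omega_{12}|\varrho^{2p}]\le Cn^{|I|-1}$.

If $I$ contains neither, pick $l\in I$ and use the weight $|\Omega_{12}\Gamma_l|$, whose conditional mean is also bounded. Then $V_I\le Cn^{|I|-1}\E[|\Omega_{12}\Gamma_l|\varrho^{2p}]\le Cn^{|I|-1}$.

The variance is thus at most $C(n^{-1}+n^{-2}b_1^{-d})\le Cn^{-1}\tau^{-d}$.\eop

\subsection*{Proof of Lemma \ref{prior}}

Fix $\zeta_1\in C_c^\infty$ with $\sum_{z\in\mathbb Z^d}\zeta_1(\cdot-z)=1$. Fix $\zeta_2=\dots=\zeta_k\in C_c^\infty$ equal to one within distance $2$ of the support of $\zeta_1$. The function $\Phi^\circ(x)=\Phi(x)\prod_i\zeta_i(x_i)$ satisfies
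\begin{equation}\label{part}
\sum_{z\in\mathbb Z^d}\Phi^\circ(x_1-z,\dots,x_k-z)=\Phi(x_1,\dots,x_k).
\end{equation}
Take a ball containing these supports, and let $R_0$ be its diameter. Let $\mathcal G$ be the set of real functions $G$ supported in this ball with $\|G\|_s\le1$.

We have $\|\zeta_ie^{\ii\xi\cdot x}\|_s\le C(1+|\xi|)^s$. Taking real and imaginary parts, we can therefore write $\Phi^\circ$ as an integral of products $G_1\otimes\dots\otimes G_k$, with $G_i\in\mathcal G$, against a real signed measure of total variation at most $C\cN(\Phi)$. By polarization, the symmetrization of such a product is
\[
\frac{k^k}{2^kk!}\sum_{e\in\{-1,1\}^k}e_1\cdots e_k\Big(\frac1k\sum_ie_iG_i\Big)^{\otimes k}.
\]
Hence $\overline{\Phi^\circ}=\int G^{\otimes k}\Lambda'(dG)$ for a signed measure $\Lambda'$ on $\mathcal G$ of total variation at most $C\cN(\Phi)$.

Fix a signed measure $\omega$ on $[0,1]$ with $\int y^j\omega(dy)=\mathbf 1\{j=k\}$ for $0\le j\le R$. The image $\Lambda$ of $\omega\otimes\Lambda'$ under $(y,G)\mapsto yG$ has total variation at most $C\cN(\Phi)$, and
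\[
\int G^{\otimes j}\Lambda(dG)=\mathbf 1\{j=k\}\,\overline{\Phi^\circ},\qquad 1\le j\le R .
\]
Let $c_1$ be a small constant and $\theta=\rho/(c_1h^s)^k$. If $c$ is small enough, the measures $\theta\Lambda^+$ and $\theta\Lambda^-$ have mass at most one. Complete them to probability measures $\pi_0$ and $\pi_1$ by adding mass at $G=0$.

Let $N$ be the number of fixed points of a uniform random permutation of $R$ letters. Then $N\le R$, and the factorial moments of $N$ up to order $R$ equal one, as for a Poisson variable of mean one. Consequently the joint cumulants, up to order $R$, of a sum of $N$ independent copies of a random function equal the joint moments of one copy. For $\iota=0,1$, take independent copies $N_z$ of $N$ and independent $G_{z,l}\sim\pi_\iota$, and set
\[
m_\iota(x)=c_1h^s\sum_{z\in\mathbb Z^d}\sum_{l=1}^{N_z}G_{z,l}(x/h-z).
\]
Only boundedly many terms are nonzero at any point. Thus $\|m_\iota\|_s\le M$ and $|m_\iota|\le h^s$ for small $c_1$. Property 1 holds by construction. Property 2 follows from the additivity of cumulants and \eqref{part}.\eop

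\subsection*{Proof of Lemma \ref{tv}}

Let $h=(c_0/n)^{1/d}$, with $c_0\le1$ to be chosen, and let $a=h^s$. The constants $C$ below do not depend on $c_0$. Let $\Pi_\iota$ be the law of the function $m_\iota$ of Lemma \ref{prior}.

\emph{The error laws.} Let $W_0\sim N(0,1)$. Let $W_1$ have the same cumulants up to order $R$, except that its $k$th cumulant is larger by $\rho/a^k$. The prescribed moments differ from the normal ones by $O(\rho/a^k)$. They are realized by adding to the normal density $\phi$ a polynomial of degree at most $R$ on $[-1,1]$, of size $O(\rho/a^k)$. For small $c$ the result is a density bounded by $2\phi$, and it is even when $k$ is even.

Let $F_\iota$ be the law of $\sigma Z+aW_\iota$, where $\sigma^2=1-a^2$ and $Z\sim N(0,1)$ is independent of $W_\iota$. Then $F_0=N(0,1)$, and $F_1$ satisfies $(A_3)$ for large $n$ because $a\to0$. Part 1 follows from Taylor's formula, since $a^{R+1}\le1/n$.

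\emph{One cluster.} Condition on the design, and join $i$ and $j$ if $|X_i-X_j|\le R_0h$. Under both hypotheses, the responses in different connected components are independent. Consider a component $I$ of size $N$. Subtract the mean, which is the same under both hypotheses, and divide by $\sigma$. The responses become a standard normal vector plus an independent centered vector $U$. Here $|U_i|\le Ca(1+|W_{\iota,i}|)$, with independent copies $W_{\iota,i}$ of $W_\iota$. Hence, for every multi-index $\mu$,
\begin{equation}\label{mom}
|\E_\iota U^\mu|\le(Ca)^{|\mu|}\sqrt{\mu!}\,.
\end{equation}

Let $p_0,p_1$ be the two densities. Jensen's inequality gives $p_0\ge\phi^{\otimes N}\exp(-\E_0|U|^2/2)\ge e^{-N}\phi^{\otimes N}$. Expanding $p_\iota/\phi^{\otimes N}$ in Hermite polynomials, we obtain
\begin{equation}\label{herm}
\int(\sqrt{p_0}-\sqrt{p_1})^2\le\int\frac{(p_0-p_1)^2}{p_0}
\le e^N\sum_\mu\frac{(\E_0U^\mu-\E_1U^\mu)^2}{\mu!}.
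\end{equation}
By \eqref{mom} and $\sum_\mu2^{-|\mu|}=2^N$, the terms with $|\mu|>R$ sum to at most $C2^Na^{2(R+1)}\le C2^Nn^{-2}$.

The joint cumulants of $U$ up to order $R$ are bounded, and they agree under the two hypotheses except at order $k$. At an index $(i,\dots,i)$ they agree at order $k$ too, because $\overline\Phi(x,\dots,x)=1$ and the changes in $m$ and in $\eps$ cancel. At a nonconstant index $(i_1,\dots,i_k)$ they differ by $\sigma^{-k}\rho\,\overline\Phi(X_{i_1}/h,\dots,X_{i_k}/h)$. Moments are polynomials in cumulants, and at most $(N+1)^R$ multi-indices have $|\mu|\le R$. So \eqref{herm} is at most
\[
C^N(\rho^2T_I+n^{-2}),\qquad T_I=\sum\overline\Phi(X_{i_1}/h,\dots,X_{i_k}/h)^2,
\]
where the sum is over the nonconstant elements of $I^k$.

\emph{Summing over clusters.} The squared Hellinger distance is subadditive over independent components. We bound the sum over components by the sum over all connected subsets $I$ of $\{1,\dots,n\}$.

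Fix $I$ of size $N$, and a term of $T_I$ with $r$ distinct indices. If $I$ is connected, it has a spanning forest rooted at these $r$ indices, and there are at most $N^N$ possible forests. Integrate out the other points, starting from the leaves. Each contributes a factor at most $Ch^d$. Since $g\le M$, the roots then contribute at most $(Mh^d)^{r-1}\cD(\Phi)^2$. Therefore
\[
\E[T_I\mathbf 1\{I\text{ connected}\}]\le N^{k+N}(Ch^d)^{N-1}\cD(\Phi)^2 .
\]
Similarly $\Prob(I\text{ connected})\le N^N(Ch^d)^{N-1}$. As $\binom nN\le(en/N)^N$, the mean of the conditional squared Hellinger distance is at most
\[
n\{\rho^2\cD(\Phi)^2+n^{-2}\}\sum_{N\ge1}C^Nc_0^{N-1}.
\]
The series converges for small $c_0$. The design has the same law under both hypotheses, and total variation is bounded by Hellinger distance. This proves part 2.\eop

\subsection*{Proof of Lemma \ref{pattern}}

Fix a radial $\chi\in C_c^\infty(\R^d)$ with $0\le\chi\le1$, equal to one for $|x|\le1$ and to zero for $|x|\ge2$. Put $\chi_l(x)=\chi(2^lx)$ and $\omega_l=\chi_l-\chi_{l+1}$. We call $l$ the level of these functions. Note that $\omega_l$ vanishes unless $2^{-l-1}<|x|<2^{1-l}$.

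To bound costs, let $B_1,\dots,B_k\ge1$. For the Fourier transform $\Psi$ of a measure $\nu$, define $\|\Psi\|_B=\int\prod_i(1+|\xi_i|/B_i)^s\,d|\nu|$. Then
\begin{equation}\label{alg}
\|\Psi\Psi'\|_B\le\|\Psi\|_B\|\Psi'\|_B,\qquad
\cN(\Psi)\le(B_1\cdots B_k)^s\|\Psi\|_B,\qquad
\|F(2^l(x_i-x_j))\|_B\le C_F,
\end{equation}
where the last bound holds for fixed $F\in C_c^\infty$ and $2^l\le\min(B_i,B_j)$.

We start from a pattern of a coarse level $l_0\ge L/2$. It is cheap, and its defect is already small on three or more points. We then remove its defect on two points, one level at a time.

\medskip
\emph{Step 1: the construction.} For points $z_1,z_2$ and a function $\Psi$ of $k$ points, define the polynomial
\[
\Psi[t_1,t_2]=\sum_{i_1,\dots,i_k\in\{1,2\}}t_{i_1}\cdots t_{i_k}\Psi(z_{i_1},\dots,z_{i_k}).
\]
Up to binomial factors, its coefficients are the values of $\overline\Psi$ on $\{z_1,z_2\}^k$. Let $\Phi_0=\prod_{i=2}^k\chi_{l_0}(x_i-x_1)$. With $z=z_2-z_1$ and $y=\chi_{l_0}(z)$,
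\begin{align}
\Phi_0[t_1,t_2]&=t_1(t_1+yt_2)^{k-1}+t_2(t_2+yt_1)^{k-1}\nonumber\\
&=t_1^k+t_2^k+\sum_{j=1}^{\bar k/2}p_j(y)\,(t_1t_2)^j(t_1+t_2)^{k-2j},\label{sym}
\end{align}
for fixed polynomials $p_j$ with $p_j(0)=0$. Indeed, $\Phi_0[t_1,t_2]-t_1^k-t_2^k$ is symmetric and homogeneous in $(t_1,t_2)$, and vanishes if $t_2=0$ or $y=0$. For odd $k$, every term of the sum contains the factor $t_1+t_2$. This factor does not distinguish the two points, so it can be produced at a coarse level. That is the source of the parity effect.

For $l_0-1\le l<L$, we shall choose an integer $a_l$ with $0\le a_l\le l-1$. We shall also choose a function $Q_l(x,x')$, depending on $x_1,x_2$ as well, such that whenever $\omega_l(x_2-x_1)\ne0$,
\begin{equation}\label{sel}
\sum_{i,i'\in\{1,2\}}t_it_{i'}Q_l(x_i,x_{i'})=t_1t_2 .
\end{equation}
Define
\[
\Phi_{l,j}=\tfrac12\,\omega_l(x_2-x_1)\,p_j(\chi_{l_0}(x_2-x_1))
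\prod_{i=2}^jQ_l(x_{2i-1},x_{2i})\prod_{i=2j+1}^k\chi_{a_l}(x_i-x_1),
\]
\[
\Phi=\Phi_0-\sum_{l=l_0-1}^{L-1}\ \sum_{j=1}^{\bar k/2}\Phi_{l,j}.
\]
Since $\omega_l(0)=0$, we have $\Phi(x,\dots,x)=1$. The other properties of a pattern will be clear from the choices below.

Because $\chi_{a_l}=1$ on the support of $\omega_l$, \eqref{sel} gives
\[
\Phi_{l,j}[t_1,t_2]=\omega_l(z)\,p_j(y)\,(t_1t_2)^j(t_1+t_2)^{k-2j}.
\]
The $\omega_l$ sum to $\chi_{l_0-1}-\chi_L$, and $\chi_{l_0-1}(z)=1$ when $y\ne0$. Thus $\Phi[t_1,t_2]-t_1^k-t_2^k$ equals $\chi_L(z)$ times the sum in \eqref{sym}. The integrals with $r=2$ in $\cD(\Phi)^2$ are therefore at most $C2^{-dL}$.

For $r\ge3$ we use the triangle inequality. Let $\cD_3(\Psi)$ be defined like the defect, but with $r\ge3$ and without symmetrization. We have $\cD_3(\Phi_0)\le C2^{-dl_0}\le C2^{-dL/2}$, and so
\begin{equation}\label{def3}
\cD(\Phi)\le C2^{-dL/2}+\sum_{l,j}\cD_3(\Phi_{l,j}).
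\end{equation}
In $\cD_3(\Phi_{l,j})$ only the surjections with $\pi(1)\ne\pi(2)$ matter, and $x_2-x_1$ ranges over a set of volume at most $C2^{-dl}$. Also, $\cN(\Phi_0)\le C2^{ksl_0}$ by \eqref{alg}.

\medskip
\emph{Step 2: proof of part 1.} Take
\[
l_0=\lceil5L/8\rceil,\qquad a_l=\lceil3(L-l)/2\rceil,\qquad
Q_l(x,x')=\chi_{l+2}(x-x_1)\chi_{l+2}(x'-x_2).
\]
Then \eqref{sel} holds, and $a_l\le l-1$ for large $L$. The function $\Phi_{l,j}$ is bounded, and on its support all arguments are within $C2^{-a_l}$ of $x_1$. Hence
\[
\cD_3(\Phi_{l,j})\le C2^{-d(l+a_l)/2}\le C2^{-dL/2}\,2^{-d(L-l)/4}.
\]
For the cost, apply \eqref{alg} with $B_i=2^{l+2}$ for $i\le2j$ and $B_i=2^{a_l}$ for $i>2j$. Since $a_l\le l$ and $k-\bar k\le1$,
\[
\cN(\Phi_{l,j})\le C2^{s(\bar kl+a_l)}\le C2^{\bar ksL}\,2^{-s(\bar k-3/2)(L-l)}.
\]
Both bounds are geometrically summable in $l$. Finally $\cN(\Phi_0)\le C2^{\bar ksL}$, because $5k/8\le\bar k$ for all $k\ge2$. With \eqref{def3}, this proves part 1.

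\medskip
\emph{Step 3: proof of part 2.} Let $k=4$ and $s>1$. Take $l_0=\lceil L/2\rceil+2$ and $a_l=L-l\le l-2$. As in Step 2,
\[
\cN(\Phi_0)+\cN(\Phi_{l,1})\le C2^{2sL},\qquad \cD_3(\Phi_{l,1})\le C2^{-dL/2}.
\]
These bounds suffice after summation over $l$, so only the terms $\Phi_{l,2}$ remain. For $s>1$ it is cheaper to separate $x_1$ from $x_2$ by an affine function than by a bump. Put
\[
e(x)=\frac{(x-x_1)\cdot(x_2-x_1)}{|x_2-x_1|^2},\qquad
\alpha=\Big\lfloor\frac{2l+d(L-l)}{d+2}\Big\rfloor,\qquad
\beta=\Big\lfloor\frac{4l+d(L-l)}{d+4}\Big\rfloor .
\]
Both fractions are weighted means of $l$ and $L-l<l$. Twice the first exceeds the second by at least $4l\{(d+2)^{-1}-(d+4)^{-1}\}$. So for large $L$ we have $0\le2\alpha-\beta\le\alpha\le\beta\le l-1$, and
\begin{equation}\label{ab}
2^{2(l-\alpha)-d\alpha}+2^{4(l-\beta)-d\beta}\le C2^{-d(L-l)}.
\end{equation}
Define $Q_l(x,x')=e(x)\{1-e(x')\}\,\Theta(x-x_1,x'-x_1)$, where
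\[
\Theta(y,y')=\chi_\beta(y)\chi_{2\alpha-\beta}(y')-\sum_{a=2\alpha-\beta}^{\alpha-1}\chi_{2\alpha-a}(y)\,\omega_a(y').
\]
This is a sum of at most $L$ products, and in each of them the two levels add up to $2\alpha$. It has three further properties.
\begin{enumerate}
\item[(a)] If $|y|\le2^{1-l}$, the factors in $y$ equal one and the sum telescopes, so $\Theta(y,y')=\chi_\alpha(y')$.
\item[(b)] If $|y'|\le2^{1-l}$, every $\omega_a(y')$ vanishes, so $\Theta(y,y')=\chi_\beta(y)$.
\item[(c)] Since $\chi_{2\alpha-a}\,\omega_a=0$ for $a\le\alpha-1$, we have $|\Theta(y,y)|\le\chi_\beta(y)$.
\end{enumerate}
As $e(x_1)=0$ and $e(x_2)=1$, property (a) implies \eqref{sel}.

Suppose that $\omega_l(x_2-x_1)\ne0$ and that $x-x_1$ lies in the support of a factor of level $a\le l$. Then $|e(x)|+|1-e(x)|\le C2^{l-a}$.

For $r=3$ there is one point besides $x_1,x_2$. It occupies the second argument of $Q_l$, or the first, or both. By (a), (b) and (c) respectively, the integral of $Q_l^2$ over this point is at most $C2^{2(l-\alpha)-d\alpha}$, $C2^{2(l-\beta)-d\beta}$ and $C2^{4(l-\beta)-d\beta}$. By \eqref{ab}, each of these is at most $C2^{-d(L-l)}$.

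For $r=4$, each of the products that make up $Q_l$ has $L^2(dx\,dx')$ norm at most $C2^{2(l-\alpha)-d\alpha}\le C2^{-d(L-l)}$. Therefore
\[
\cD_3(\Phi_{l,2})\le C2^{-dL/2}\{1+L2^{-d(L-l)/2}\},
\]
and \eqref{def3} gives $\cD(\Phi)\le CL2^{-dL/2}$.

For the cost, take the part of $\Phi_{l,2}$ that comes from one product, with levels $a+a'=2\alpha$, and write $e$ in coordinates. Since $\omega_l$ vanishes near $0$, we obtain boundedly many products of functions of the form $F(2^{l'}(x_i-x_1))$, with $F$ in a fixed finite subset of $C_c^\infty$. Their coefficients are at most $C2^{2l-a-a'}$. By \eqref{alg} with $B=(2^{l+2},2^{l+2},2^a,2^{a'})$,
\[
\cN(\Phi_{l,2})\le CL\,2^{(2s+2)l+2(s-1)\alpha}.
\]
Now $\alpha\le2L/(d+2)+L-l$ and $\lambda_4=2s+2+4(s-1)/(d+2)$. The exponent is thus at most $\lambda_4L-4(L-l)$. Summing over $l$ proves part 2.\eop

\end{document}
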